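# Online Booking with Selective Refunds: The Price of Giving Up Risk Neutrality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ball and Queyranne showed that nested booking limits earn a fixed share of the hindsight revenue on every input, and that no policy guarantees more even in expectation. Their guarantee therefore needs neither forecasts nor risk neutrality. We show that this breaks down when some bookings are refunded and only the overall distribution of refunds is known. We use their continuous single-leg model, and let an adversary who has seen the bookings choose which are refunded. For any finite set or interval of fares we determine exactly both the best deterministic ratio and the best expected ratio.

Suppose that fares fill an interval with $L=\ln(f_{\max}/f_{\min})$, and that a fixed fraction $1-\lambda\in(0,1)$ of the bookings may be refunded in full. The best expected ratio is then $\lambda/(1+L)$. The best deterministic ratio is only $\Theta\big(e^{-\sqrt{2L\ln(1/\lambda)}}/\sqrt L\big)$ as $L\to\infty$, and no randomized policy guarantees $e^{-o(\sqrt L)}$ with constant probability. In this setting we also find, to first order in the exponents, the trade-off between the guarantee in expectation and the guarantee on every run.

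---

The competitive analysis of booking policies begins with Ball and Queyranne [1]. Orders for the $n$ seats of a flight arrive in an arbitrary sequence, and each must be decided on arrival. Scale the lowest fare to 1, let $1/r>1$ be the highest fare, and let $L=\ln(1/r)$. Put

$$\Delta=1+\sum_{j=1}^{s}\Big(1-\frac{f_{j-1}}{f_j}\Big)\qquad\text{or}\qquad \Delta=1+L,$$

according as the fares form classes $f_0<\dots<f_s$ or may be any number in $[1,1/r]$. The second case is the *bid price problem*. It is proved in [1] that nested booking limits always earn $1/\Delta$ of the offline optimum, and that randomization cannot improve on this. A seller who wants a guarantee on every flight thus gives up nothing to one who cares only about the average. We ask how far this conclusion extends once tickets can be refunded.

An airline may know its overall refund rate well. Knowing *which* customers will claim refunds is a class-by-class forecast, of the kind that the competitive approach is meant to avoid. We assume knowledge of the first kind only.

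Throughout we use the *continuous problem* of [1]. An input is a finite sequence of orders, each with a fare and a positive size. Any part of an order may be accepted, up to a total of $n$. Suppose a policy has booked a quantity $q$. We index the booked units by $z\in(0,q]$ in increasing order of fare, and write $p(z)$ for the fare of unit $z$.

The adversary now chooses the fraction $\xi(z)\in[0,1]$ of each fare that the seller keeps. This choice is constrained by a known nonincreasing *retention profile* $w:[0,1]\to[0,1]$ with mean $\bar w>0$: for $U$ uniform on $(0,1)$, the variable $\xi(qU)$ must stochastically dominate $w(U)$. The model of [1] is $w\equiv1$. Our main case is the *no-show profile* $w=\mathbf 1_{[0,\lambda]}$ with $0<\lambda<1$, in which any fraction $1-\lambda$ of the bookings may be refunded in full.

The policy earns $v'=\int_0^q\xi p$. The offline optimum $v^*$ takes the best $n$ units of demand by net value, with rejected demand valued at its full fare. The *performance* $\rho$ is the infimum of $v'/v^*$ over the admissible $\xi$.

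For a randomized policy, the orders are fixed in advance and $\rho$ is a random variable. Its *expected ratio* is the infimum of $\mathbb E\rho$ over inputs. Its *sure ratio* is the largest $c$ such that $\rho\ge c$ almost surely on every input. For a deterministic policy, both are the competitive ratio.

**Example:** *A flight has 149 seats and fares of \$250, \$500 and \$1,000. Up to 20% of the tickets sold may be refunded. What can be guaranteed?*

**Answer:** *The limits of [1] guarantee 50% without refunds and 30% with them. The best deterministic policy sells at most 64 seats at \$250 and at most 104 at the two lower fares together, and it guarantees 34.4%. In expectation 40% is possible, by drawing a single cutoff of \$250, \$500 or \$1,000 with probabilities 1/2, 1/4, 1/4. If all demand is at \$250, that policy earns nothing half of the time.* □

The last two figures differ because a lottery over policies can no longer be replaced by its average. When the average policy puts cheap and expensive tickets on the same flight, the cheap ones enlarge the allowance for refunding the expensive ones.

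We prove that the best sure ratio is $1/\Delta_w$, for a quantity $\Delta_w$ defined in Section 2, and that the best expected ratio is $\bar w/\Delta$. In the bid price problem, as $L\to\infty$, their quotient tends to $w(1^-)/\bar w$. A risk-neutral seller is thus credited with the mean retention, and a seller who wants certainty only with the lowest. For no-shows the gap exceeds every power of $\Delta$. The main tool is a bound on the probability that an arbitrary policy reaches a given performance (Theorem 2).

We now discuss earlier work. Lan, Gao, Ball and Karaesmen [11] add demand bounds to the model of [1]. The closest paper is by Lan, Ball and Karaesmen [10], who derive optimal static overbooking levels and nested limits when one uncertain no-show rate applies to all classes. Refunds that are proportional across classes do not produce the effect studied here. Class-dependent no-shows with known probabilities are treated in [13, 8]. In buyback models such as [5] it is the seller who cancels. Our constraint on refunds is a budget of uncertainty in the spirit of [3].

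Risk-sensitive competitive ratios are studied in [4], for problems that include the sale of one indivisible item. Trade-offs between expected and every-run guarantees are studied in [2] for other online problems. In the booking model of [1], divisibility removes any such trade-off, whereas here it does not. We know of no earlier competitive bounds for booking with selective refunds.

Several ingredients are borrowed. The low-before-high instances, and the separation of a surplus term in Lemma 1, come from [1]. The random cutoff of Theorem 4 is the price-skimming rule of [7] and [12], related to the randomized search of [6]. The no-show profile leads to the pantograph equation, whose growth rate is classical [9].

Section 1 introduces the basic estimates and applies them to two fares. Section 2 solves the deterministic problem. Section 3 treats risk-neutral, risk-averse and hybrid policies. Technical proofs are in the Appendix.

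## 1 Two Fare Classes

### 1.1 Derivation of results

The estimates below hold for any fares and any profile. For a positive, bounded, nondecreasing function $p$, define

$$W_p(q)=\int_0^q w(z/q)\,p(z)\,dz=q\int_0^1w(u)\,p(uq)\,du,\qquad W_p(0)=0. \tag{1}$$

The second form shows that $W_p(q)$ is continuous and strictly increasing in $q$. It is also monotone in $p$. By the rearrangement inequality, every admissible $\xi$ satisfies

$$\int_0^q\xi p\ \ge\ W_p(q), \tag{2}$$

with equality for $\xi(z)=w(z/q)$. For no-shows, $W_p(q)=\int_0^{\lambda q}p$.

Let $P$ be a positive, nondecreasing, left-continuous *threshold function* on $(0,n]$. Its booking limits are $Q(f)=\max\{z:P(z)\le f\}$, with $\max\emptyset=0$. There are two *nested policies* for $P$.

- *Standard nesting* accepts as much as possible while keeping the quantity booked at fares at most $f$ within $Q(f)$, for every $f$.
- *Order quantity control* accepts an order of fare $f$ until the total quantity booked reaches $Q(f)$.

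Both have the following properties, which are all that we use.

**(N1)** At most $Q(f)$ is booked at fares at most $f$. Hence $p\ge P$ on $(0,q]$.

**(N2)** If any demand of fare $f$ is rejected, then $q\ge Q(f)$.

**Lemma 1** *If a policy rejects nothing, then $\rho=1$. If it rejects nothing at fares above $f$, then*

$$\rho\ge\min\Big\{1,\ \frac{W_{\min(p,f)}(q)}{nf}\Big\}. \tag{3}$$

*If the policy is nested and $f$ is the highest fare at which it rejects demand, then*

$$\rho\ge \frac{W_P(Q(f))}{nf}. \tag{4}$$

**Proof.** If nothing is rejected, then $v'=v^*$. Otherwise let $\Gamma=\int_0^q\xi\,(p-f)^+$. Applying (2) to $\min(p,f)$ gives $v'\ge W_{\min(p,f)}(q)+\Gamma$. Only booked units can have net value above $f$, and $(\xi p-f)^+\le\xi(p-f)^+$. Hence $v^*\le nf+\Gamma$, and (3) follows.

For a nested policy, (N2) gives $q\ge Q(f)$, and (N1) gives $\min(p,f)\ge P$ on $(0,Q(f)]$. Thus $W_{\min(p,f)}(q)\ge W_P(Q(f))$. The latter is at most $nf$, so (3) implies (4). □

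Our impossibility results use *ladders*. Given fares $g_0<\dots<g_s$, the input $J_j$ consists of one order of size $2n$ at each of $g_0,\dots,g_j$, in that sequence. A deterministic policy treats common prefixes alike. It is therefore described on the ladder by its cumulative bookings $0=q_{-1}\le q_0\le\dots\le q_s\le n$, and $p=g_j$ on $(q_{j-1},q_j]$. At least $n$ units of the last order are rejected, so $v^*=ng_j$ on $J_j$. By (2),

$$\rho(J_j)=\frac{W_p(q_j)}{n g_j}. \tag{5}$$

For two fares and no-shows, define

$$b_\lambda(r)=\begin{cases}\lambda^2/(1+\lambda-r)&\text{if } r\le\lambda,\\ \lambda r&\text{if } r\ge\lambda.\end{cases}$$

**Proposition 1** *For two fares and the no-show profile, the nested policy with low-fare limit $nb_\lambda(r)/\lambda$ has competitive ratio $b_\lambda(r)$. No deterministic policy does better.*

**Proof.** Let $h(y)=r\min(y,\lambda)+(\lambda-y)^+$. By Lemma 1, the low-fare limit $yn$ guarantees $\min\{\lambda y,h(y)\}$. Conversely, suppose a deterministic policy has $q_0=yn$ on the two-fare ladder. By (5), $\rho(J_0)=\lambda y$ and $\rho(J_1)\le h(y)$. The function $\lambda y$ is increasing, $h$ is nonincreasing, and they meet at $y=b_\lambda(r)/\lambda$. □

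### 1.2 Comparison with other policies

Without refunds, the best nested policy is strictly better than first-come, first-served [1]. With no-shows, first-come, first-served is the case $y=1$ above and has ratio $\lambda r$. It is therefore an optimal deterministic policy whenever $r\ge\lambda$.

Theorem 3 of [1] says that, without refunds, a random protection level is optimal as soon as it has the right mean. With no-shows, Theorem 4 below gives the optimal expected ratio $\lambda/(2-r)$. Only the most variable of these lotteries attains it.

**Proposition 2** *For two fares and the no-show profile, suppose that a nested policy with random low-fare limit $Yn$ has expected ratio at least $\lambda/(2-r)$. Then $Y\in\{0,1\}$ almost surely, and $\mathbb EY=1/(2-r)$.*

**Proof.** The input $J_0$ forces $\mathbb EY\ge1/(2-r)$. We have $h(y)\le\lambda(1-(1-r)y)$, with equality only at $y=0$ and $y=1$. The input $J_1$ therefore gives

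$$\frac{\lambda}{2-r}\le \mathbb Eh(Y)\le\lambda\big(1-(1-r)\mathbb EY\big)\le\frac\lambda{2-r},$$

and equality holds throughout. □

## 2 Multiple Fare Classes and Bid Price Controls

### 2.1 Multiple fare classes

Let the fares be $f_0<\dots<f_s$, and let $w$ be any profile. We define numbers $0=x_{-1}<x_0<\dots<x_s$ and a step function $E$ by

$$E=f_j\ \text{ on }(x_{j-1},x_j],\qquad W_E(x_j)=f_j\qquad(j=0,\dots,s). \tag{6}$$

These conditions determine the $x_j$ one at a time. Indeed, if $E$ is continued with the value $f_j$ beyond $x_{j-1}$, then $W_E$ increases continuously and without bound from a value below $f_j$. Put $\Delta_w=x_s$. For $w\equiv1$ we have $x_0=1$ and $x_j-x_{j-1}=1-f_{j-1}/f_j$, so that $\Delta_w=\Delta$.

We rescale $E$ to the capacity by setting $P(z)=E(\Delta_wz/n)$. Then $Q(f_j)=nx_j/\Delta_w$, and (1) gives

$$W_P(Q(f))=nf/\Delta_w\quad\text{for every fare }f. \tag{7}$$

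**Theorem 1** *For the continuous problem with finitely many fares and any profile $w$, no policy has a sure ratio above $1/\Delta_w$. Both nested policies for $P$ attain this ratio.*

**Proof.** Suppose a policy has sure ratio $c>0$, and take the ladder $g_j=f_j$. The ladder has finitely many inputs, so some deterministic realization has $\rho(J_j)\ge c$ for all $j$. We show by induction that $q_j\ge cnx_j$.

Assume this for all smaller indices, and suppose that $q_j<cnx_j$. Then $p(z)\le E(z/(cn))$ on $(0,q_j]$. Hence

$$W_p(q_j)\le cn\,W_E\big(q_j/(cn)\big)<cn\,W_E(x_j)=cnf_j,$$

contrary to (5). Taking $j=s$ gives $n\ge cn\Delta_w$.

The second assertion follows from Lemma 1 and (7). □

In the opening example, $(x_0,x_1,x_2)=(64,104,149)/51.2$.

### 2.2 Bid price control

When the fares fill $[1,1/r]$, the counterpart of (6) is the equation

$$E(x)=\max\{1,\ W_E(x)\}\qquad(x>0). \tag{8}$$

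Define $\mu_j=\int_0^1w(u)u^{j-1}du$ and $M_k=\mu_1\cdots\mu_k$, with $M_0=1$.

**Lemma 2** *Equation (8) has a unique nondecreasing solution $E$, and $E$ is continuous. Moreover:*

*(a) If $\varphi$ is positive, bounded and nondecreasing, and $\varphi\le\max\{1,W_\varphi\}$ on $(0,X]$, then $\varphi\le E$ on $(0,X]$.*

*(b) For all $k\ge0$, $E(x)\ge M_kx^k$. Also $W_E(x)\le\sum_{k\ge1}M_kx^k$.*

*(c) For the no-show profile, $M_k=\lambda^{k(k+1)/2}/k!$ and*

$$E(x)=1+\sum_{k\ge1}\frac{\lambda^{k(k+1)/2}}{k!}\Big((x-\lambda^{-k})^+\Big)^k. \tag{9}$$

The proof is in the Appendix. Let $\Delta_w$ be the unique solution of $E(\Delta_w)=1/r$. Setting $\lambda=1$ in (9) gives $E(x)=e^{x-1}$ for $x\ge1$, and so recovers $\Delta_w=1+L$.

The next theorem is our main impossibility result. A randomized policy may choose to do well on some rungs of a ladder and abandon the rest. We show that scattering the chosen rungs does not help, since the gaps between them can be closed without lowering the performance on any of them.

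**Theorem 2** *Consider the continuous bid price problem with any profile $w$. Let $s\ge1$ and $\delta=L/s$, and take the ladder $g_j=e^{j\delta}$, $0\le j\le s$. If the input is drawn uniformly from $J_0,\dots,J_s$, then every policy, deterministic or randomized, satisfies*

$$\Pr(\rho\ge c)\ \le\ \frac{\ln E(e^\delta/c)}{L}\qquad\text{for all }c>0. \tag{10}$$

**Proof.** It suffices to treat a deterministic policy. Let $j_0<\dots<j_t$ be the indices with $\rho(J_j)\ge c$. We may assume there is at least one. Put $z_i=q_{j_i}$ and $z_{-1}=0$, and define compressed fares by

$$\tilde p(z)=e^{i\delta}\quad\text{for }z\in(z_{i-1},z_i],\qquad i=0,\dots,t.$$

Some of these intervals may be empty. If $h\le i$ and $z\in(z_{h-1},z_h]$, then

$$\frac{p(z)}{g_{j_i}}\le e^{(j_h-j_i)\delta}\le e^{(h-i)\delta}=\frac{\tilde p(z)}{e^{i\delta}}.$$

By (5) and the choice of $j_i$, it follows that

$$W_{\tilde p}(z_i)\ge cn\,e^{i\delta}\qquad(i=0,\dots,t). \tag{11}$$

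Let $\sigma=cne^{-\delta}$. On $(0,z_0]$ we have $\tilde p=1$. For $z\in(z_{i-1},z_i]$ with $i\ge1$, (11) gives

$$W_{\tilde p}(z)\ge W_{\tilde p}(z_{i-1})\ge\sigma\,\tilde p(z).$$

Thus $\varphi(x)=\tilde p(\sigma x)$ satisfies $\varphi\le\max\{1,W_\varphi\}$ on $(0,z_t/\sigma]$, and Lemma 2(a) gives $\varphi\le E$ there. Since $z_t\le n$,

$$cn\,e^{t\delta}\le W_{\tilde p}(z_t)\le\sigma W_E(n/\sigma)\le\sigma E(e^\delta/c).$$

Therefore $(t+1)\delta\le\ln E(e^\delta/c)$. The probability in (10) is $(t+1)/(s+1)$, which is at most $(t+1)\delta/L$. □

**Theorem 3** *For the continuous bid price problem with any profile $w$, no policy has a sure ratio above $1/\Delta_w$. Both nested policies for $P(z)=E(\Delta_wz/n)$ attain this ratio.*

**Proof.** If the sure ratio is $c>0$, the left side of (10) equals 1. Letting $\delta\to0$ gives $E(1/c)\ge e^L$, that is, $c\le1/\Delta_w$.

For $f\in[1,1/r]$, equation (8) shows that $E(x)\le f$ if and only if $W_E(x)\le f$. Hence $Q(f)=nW_E^{-1}(f)/\Delta_w$. So (7) holds again, and Lemma 1 applies. □

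For the no-show profile we write

$$a=\ln(1/\lambda),\qquad S=\sqrt{2aL}.$$

**Corollary 1** *In the continuous bid price problem, let $B=\sup_{k\ge1}(rM_k)^{1/k}$.*

*(a) For every $w$ and $r$, $B\le1/\Delta_w\le2B$.*

*(b) For fixed $w$, $L/\Delta_w\to w(1^-)$ as $L\to\infty$.*

*(c) For a fixed no-show profile, $1/\Delta_w=\Theta(e^{-S}/\sqrt L)$ as $L\to\infty$.*

The proof is in the Appendix.

Keeping the limits of [1] is much worse. Their threshold function is $\max\{1,e^{\Delta z/n-1}\}$. If $\lambda\Delta\ge1$, then by (5) their performance at the top of a fine ladder tends to $e^{-(1-\lambda)\Delta}/\Delta$, which is exponentially small in $L$. Table 1 gives numerical values.

| $r$ | no refunds, $1/\Delta$ | best expected, $\lambda/\Delta$ | best sure, $1/\Delta_w$ | limits of [1], $e^{-(1-\lambda)\Delta}/\Delta$ |
|---|---|---|---|---|
| 0.5 | .591 | .472 | .432 | .421 |
| 0.1 | .303 | .242 | .187 | .156 |
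| 0.01 | .178 | .143 | .091 | .058 |
| 0.001 | .126 | .101 | .054 | .026 |

Table 1: The bid price problem with up to 20% no-shows

## 3 Randomized Policies

### 3.1 Risk-neutral and risk-averse sellers

**Theorem 4** *For the continuous problem with finitely many fares or with bid prices, and any profile $w$, the best expected ratio is $\bar w/\Delta$.*

**Proof.** We first prove the bound. Since $w$ is nonincreasing and $p$ is nondecreasing, Chebyshev's integral inequality gives $W_p(q)\le\bar w\int_0^qp$.

Take a ladder, and let $\Delta'$ be the value of $\Delta$ for its fares. As in [1], draw $J_j$ with probability $\pi_j=(1-g_j/g_{j+1})/\Delta'$, where $g_{s+1}=\infty$. Then $\sum_{j\ge i}\pi_j/g_j=1/(\Delta'g_i)$. By (5), every deterministic policy has

$$\sum_j\pi_j\,\rho(J_j)\le\frac{\bar w}n\sum_i g_i(q_i-q_{i-1})\sum_{j\ge i}\frac{\pi_j}{g_j}=\frac{\bar w\,q_s}{n\Delta'}\le\frac{\bar w}{\Delta'}.$$

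Averaging extends this to randomized policies. For finitely many fares, take $g_j=f_j$. For bid prices, take $g_j=e^{j\delta}$ and let $\delta\to0$, so that $\Delta'\to1+L$.

To attain the bound, let $P^0$ be the optimal threshold function for $w\equiv1$. Draw a cutoff $\tau=P^0(nU)$, and accept all demand at fares at least $\tau$ until the flight is full. By (7) for $w\equiv1$, we have $\mathbb E[\tau\mathbf 1_{\tau\le f}]=f/\Delta$ for every fare $f$.

Let $\psi(z)$ list the fares in an optimal offline solution without refunds, and let $v^0=\int\psi$. Then $v^*\le v^0$ for every $\xi$. The policy books a quantity of at least $\int\mathbf 1_{\tau\le\psi(z)}dz$, all at fares of at least $\tau$. Hence

$$\mathbb E\rho\ge\frac{\bar w}{v^0}\int\mathbb E\big[\tau\mathbf 1_{\tau\le\psi(z)}\big]\,dz=\frac{\bar w}\Delta.\qquad\square$$

Theorem 4 and Corollary 1(b) give the limiting quotient $w(1^-)/\bar w$ stated in the introduction.

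Now consider a seller with constant relative risk aversion $1-\gamma$, where $\gamma\le1$. The certainty equivalent of $\rho$ is $(\mathbb E\rho^\gamma)^{1/\gamma}$, read as $\exp\mathbb E\ln\rho$ when $\gamma=0$. Let $C_\gamma$ be the supremum over policies of its infimum over inputs. Without refunds, the results of [1] and Jensen's inequality give $C_\gamma=1/\Delta$ for every $\gamma\le1$. With no-shows, even the order of magnitude depends on $\gamma$.

**Theorem 5** *Consider the continuous bid price problem with a fixed no-show profile. If a policy achieves $\rho\ge e^{-g}$ with probability at least $\pi$ on every input, then $g^2\ge2a(\pi L-1)$. Moreover, as $L\to\infty$ with $\gamma$ fixed:*

*(a) $C_\gamma=\Theta(L^{-1/\gamma})$ for $0<\gamma\le1$;*

*(b) $e^{-(1+o(1))S}\le C_0\le e^{-(2/3-o(1))S}$;*

*(c) $C_\gamma=e^{-(1+o(1))S}$ for $\gamma<0$.*

**Proof.** Since $kg-ak^2/2\le g^2/(2a)$, equation (9) gives $\ln E(e^g)\le1+g^2/(2a)$. For the random input of Theorem 2 we thus have

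$$\Pr(\rho\ge e^{-g})\le\frac1L+\frac{(g+\delta)^2}{S^2}. \tag{12}$$

Here $\delta$ may be taken arbitrarily small, which proves the first assertion.

(a) We have $\mathbb E\rho^\gamma=\int_0^\infty\gamma e^{-\gamma g}\Pr(\rho\ge e^{-g})\,dg$. Inserting (12) and letting $\delta\to0$ gives $C_\gamma^{\,\gamma}\le\big(1+1/(a\gamma^2)\big)/L$. Conversely, $\rho^\gamma\ge\rho$, so Theorem 4 gives $C_\gamma^{\,\gamma}\ge\lambda/(1+L)$.

The lower bounds in (b) and (c) follow from Theorem 3 and Corollary 1(c). It remains to prove the upper bounds.

(b) We have $\mathbb E[-\ln\rho]\ge\int_0^S\Pr(\rho<e^{-g})\,dg$. Inserting (12) and letting $\delta\to0$ gives $-\ln C_0\ge(2/3-1/L)S$.

(c) Fix $\varepsilon\in(0,1)$ and take $g=(1-\varepsilon)S$. For large $L$, (12) shows that every policy has an input on which $\Pr(\rho<e^{-g})\ge\varepsilon$. Its certainty equivalent there is at most $\varepsilon^{1/\gamma}e^{-(1-\varepsilon)S}$. □

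### 3.2 Hybrid policies

One might hope to keep both guarantees, up to constant factors, by giving half of the seats to each optimal policy. This fails because the two halves share one allowance of refunds. The next theorem shows that no other combination succeeds either.

**Theorem 6** *Consider the continuous bid price problem with the no-show profile, and let $k\ge1$ be an integer.*

*(a) A policy with expected ratio at least $\lambda^{k+1}$ has sure ratio at most*

$$\max_{1\le j\le k}\ r^{1/j}\lambda^{(j+1)/2}.$$

*(b) If $ak^2+k\le2L$, there is a randomized nested policy with*

$$\text{expected ratio}\ \ge\ \frac{\lambda^{k+2}}{11(k+1)\Delta},\qquad \text{sure ratio}\ \ge\ \frac{r^{1/k}\lambda^{(k+5)/2}}{4(k+1)}.$$

**Proof of (a).** Let the sure ratio be $c>0$, and use the ladder of Theorem 2. Since $\rho(J_0)=\lambda q_0/n$, we have $q_0\ge\lambda^kn$ with positive probability. Fix a realization for which this holds and $\rho(J_i)\ge c$ for all $i$. Extend $p$ to $(0,n]$ by the value $1/r$.

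For $z\in(q_0,n]$, let $i$ be the largest index with $q_i<z$. Then $p(z)\le e^\delta g_i$, and

$$cng_i\le W_p(q_i)\le W_p(z)\le\lambda z\,p(\lambda z).$$

Hence

$$p(z)\le\frac{e^\delta\lambda z}{cn}\,p(\lambda z). \tag{13}$$

In the same way, $cn/r\le W_p(n)$ gives $1/r\le(\lambda/c)\,p(\lambda n)$.

Let $j\ge1$ be least such that $\lambda^jn\le q_0$. Then $j\le k$ and $p(\lambda^jn)=1$. Applying (13) at $z=\lambda n,\dots,\lambda^{j-1}n$ yields

$$1/r\le(e^\delta/c)^j\,\lambda^{j(j+1)/2}.$$

So $c$ is at most $e^\delta$ times the stated maximum, and we let $\delta\to0$. □

The policy in (b) uses geometrically growing booking limits, with two extra steps inserted at a random fare. Its analysis is in the Appendix.

**Corollary 2** *In the setting of Theorem 6, fix $\lambda$ and $\beta\in(0,1]$, and let $L\to\infty$. Among policies with expected ratio at least $e^{-(\beta+o(1))S}$, the best sure ratio is*

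$$\exp\Big(-\Big(\frac{\beta+\beta^{-1}}2+o(1)\Big)S\Big).$$

*A policy with expected ratio at least $L^{-O(1)}$ has sure ratio at most $e^{-\Omega(L/\ln L)}$.*

**Proof.** Let $K=S/a$. Then

$$r^{1/j}\lambda^{j/2}=\exp\Big(-\frac S2\Big(\frac Kj+\frac jK\Big)\Big), \tag{14}$$

which increases in $j$ up to its maximum at $j=K$. For the bound, apply Theorem 6(a) with a suitable $k=(\beta+o(1))K$. For the policy, apply Theorem 6(b) with $k=\lfloor\beta K-1/a\rfloor$, which satisfies $ak^2+k\le a(k+1/a)^2\le2L$. The last assertion is Theorem 6(a) with $k=O(\ln L)$. □

## 4 Conclusions

Under selective refunds, nesting remains optimal among deterministic policies, although the limits change. The equality of sure and expected guarantees is lost. The gap is moderate for narrow fare ranges, and it stays bounded if a fixed share of every fare is nonrefundable. In the bid price problem with no-shows, it grows faster than any power of $\Delta$.

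Two natural changes to the model do not remove the obstruction in Theorem 2. If the offline solution were charged the same refunds as the policy, its value on a ladder would change only by the factor $\bar w$. If the policy could book $Dn$ seats without penalty, ladders with orders of size $2Dn$ would give (10) with $c/D$ in place of $c$ on the right.

We have not determined the constant in the exponent of Theorem 5(b). We have also left open the discrete problem and the effect of demand bounds such as those in [10, 11].

## Appendix

**Proof of Lemma 2.** Fix $X>0$. Consider the bounded, nonnegative, nondecreasing functions on $(0,X]$. They form a complete metric space under the norm $\|\varphi\|=\sup_xe^{-2x}|\varphi(x)|$. The map $\Phi\varphi=\max\{1,W_\varphi\}$ sends this space into itself and preserves pointwise order. Since $0\le w\le1$,

$$|\Phi\varphi-\Phi\psi|(x)\le\int_0^x|\varphi-\psi|\le\tfrac12e^{2x}\|\varphi-\psi\|.$$

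So $\Phi$ has a unique fixed point $E$, to which its iterates converge from any starting function. By uniqueness, the fixed points for different $X$ agree. Since $W_E$ is continuous, so is $E$.

(a) If $\varphi\le\Phi\varphi$, then $\varphi\le\Phi^k\varphi$ for all $k$, and $\Phi^k\varphi\to E$. In the same way, $\varphi\ge\Phi\varphi$ implies $\varphi\ge E$.

(b) By (1), if $\varphi(x)=M_kx^k$ then $W_\varphi(x)=M_{k+1}x^{k+1}$. Since $E\ge1$ and $E\ge W_E$, induction gives $E(x)\ge M_kx^k$.

The series $H(x)=\sum_{k\ge0}M_kx^k$ converges, because $M_k\le1/k!$. It satisfies $W_H=H-1$. Thus $H\ge\Phi H$, so $E\le H$ and $W_E\le H-1$.

(c) Here $\mu_j=\lambda^j/j$, which gives $M_k$. Let $e_k(x)$ be the $k$th term of the sum in (9), and let $\hat E=1+\sum_{k\ge1}e_k$. For $x\le1/\lambda$ we have $\hat E(x)=1$ and $W_{\hat E}(x)=\lambda x\le1$. For $x\ge1/\lambda$ we have

$$\int_0^{\lambda x}1\,dz=1+e_1(x),\qquad\int_0^{\lambda x}e_k(z)\,dz=e_{k+1}(x),$$

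so $W_{\hat E}(x)=\hat E(x)\ge1$. Hence $\hat E$ solves (8). □

**Proof of Corollary 1.** (a) By Lemma 2(b), $1/r=E(\Delta_w)\ge M_k\Delta_w^k$ for each $k$, so $1/\Delta_w\ge B$. The same lemma gives

$$1=r\,W_E(\Delta_w)\le\sum_{k\ge1}rM_k\Delta_w^k\le\sum_{k\ge1}(B\Delta_w)^k,$$

which forces $B\Delta_w\ge1/2$.

(b) Write $w_0=w(1^-)$. The probability densities $ju^{j-1}$ concentrate at 1, so $j\mu_j\to w_0$. Also $j\mu_j\ge w_0$ for all $j$. For each $\varepsilon>0$ there is therefore a constant $A$ such that

$$w_0^k/k!\ \le\ M_k\ \le\ A(w_0+\varepsilon)^k/k!\qquad(k\ge0).$$

The upper estimate gives $e^L\le H(\Delta_w)\le Ae^{(w_0+\varepsilon)\Delta_w}$. Hence $\limsup L/\Delta_w\le w_0$. The lower estimate with $k=\lceil L\rceil$, together with Stirling's formula, gives $B\ge(1-o(1))w_0/L$. Part (a) completes the proof.

(c) We have $(rM_k)^{1/k}=\sqrt\lambda\; r^{1/k}\lambda^{k/2}/(k!)^{1/k}$, and $\max\{1,k/e\}\le(k!)^{1/k}\le k$. Let $K=S/a$, which is of order $\sqrt L$. The choice $k=\lceil K\rceil$ gives $B\ge\lambda e^{-S}/\lceil K\rceil$. By the identity (14), the terms with $k\ge K/2$ are at most $2e\cdot e^{-S}/K$, and the terms with $k<K/2$ are at most $e^{-5S/4}$. Thus $B=\Theta(e^{-S}/\sqrt L)$, and (a) applies. □

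**Proof of Theorem 6(b).** Put

$$\nu=\frac{\lambda k}{k+1},\qquad \kappa=r^{1/k}\nu^{(k-1)/2}.$$

Define $t_0=1$ and $t_j=t_{j-1}\nu^{k-j}/\kappa$ for $j=1,\dots,k$. Then $t_k=1/r$. Since $\ln(1/\nu)\le a+1/k$, the hypothesis $ak^2+k\le2L$ gives $\nu^{k(k-1)/2}\ge r$. This is equivalent to $\nu^{k-1}\ge\kappa$, so the $t_j$ are nondecreasing.

The policy draws $h$ uniformly from $\{0,1,\dots,\lfloor L\rfloor\}$. It sorts the $k+2$ numbers $t_0,\dots,t_{k-1},e^h,e^{h+1}$ as $\tau_1\le\dots\le\tau_{k+2}$. Let $z_0=0$ and $z_i=n\nu^{k+2-i}$ for $i=1,\dots,k+2$, so that $z_{i-1}\le\nu z_i$. The policy is nested, with threshold function

$$P=\tau_i\quad\text{on }(z_{i-1},z_i].$$

*Sure ratio.* Fix any $h$ and any input on which demand is rejected. Let $f$ be the highest fare rejected, and choose $j\in\{1,\dots,k\}$ with $t_{j-1}\le f\le t_j$. We have $t_{j-1}=\tau_i$ for some $i\ge j$, and so $Q(f)\ge z_i$. Therefore

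$$W_P(Q(f))\ge\int_{\nu z_i}^{\lambda z_i}P=(\lambda-\nu)z_it_{j-1}\ge(\lambda-\nu)\,n\nu^{k+2-j}t_{j-1}=(\lambda-\nu)\nu^2\kappa\,nt_j.$$

By (4),

$$\rho\ge(\lambda-\nu)\,\nu^{(k+3)/2}\,r^{1/k}. \tag{15}$$

*Expected ratio.* Fix an input. We show that at least one value of $h$ gives

$$\rho\ge(\lambda-\nu)\,\nu^{k+1}/e. \tag{16}$$

For each integer $h\ge0$, let $N(h)$ be the total demand at fares at least $e^h$. Let $d(h)$ be the number of indices $j\le k-1$ with $t_j<e^h$, and put $y_h=z_{d(h)+1}$. Call $h$ *heavy* if

$$N(h)\ge(1/\nu-1)\,y_h.$$

This notion depends on the input but not on the draw. No $h>L$ is heavy.

*Case I: no $h$ is heavy.* Then the total demand $N(0)$ is less than $z_1/\nu=z_2$. If $h=0$ is drawn, then $\tau_1=\tau_2=1$, so $Q(1)\ge z_2$. By (N2) nothing is rejected, and $\rho=1$.

*Case II: some $h$ is heavy.* Suppose that the largest heavy $h$ is drawn. The number of thresholds $\tau_i$ strictly below $e^h$ is $d(h)$, and the number strictly below $e^{h+1}$ is $d(h+1)+1$. From this and (N1) we obtain two facts.

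- At most $\nu y_h$ is booked at fares below $e^h$, and $Q(e^h)\ge y_h$.
- At most $y_{h+1}$ is booked at fares below $e^{h+1}$, and $Q(e^{h+1})\ge y_{h+1}/\nu$.

Since $h+1$ is not heavy, the second fact gives

$$q\le y_{h+1}+N(h+1)<y_{h+1}/\nu\le Q(e^{h+1}).$$

By (N2), no demand is rejected at fares of $e^{h+1}$ or more.

Write $q=\ell+u$, where $\ell\le\nu y_h$ is the quantity booked at fares below $e^h$. If no demand is rejected at fares of $e^h$ or more, then $u=N(h)\ge(1-\nu)y_h$. Otherwise (N2) gives $q\ge y_h$, and again $u\ge(1-\nu)y_h$. In both cases

$$\lambda q-\ell=\lambda u-(1-\lambda)\ell\ge(\lambda-\nu)\,y_h.$$

Taking $f=e^{h+1}$, we get

$$W_{\min(p,f)}(q)\ge(\lambda q-\ell)\,e^h\ge(\lambda-\nu)\,n\nu^{k+1}e^h,$$

and (3) yields (16).

Each value of $h$ is drawn with probability at least $1/\Delta$. The expected ratio is therefore at least $(\lambda-\nu)\nu^{k+1}/(e\Delta)$. Finally, $\lambda-\nu=\lambda/(k+1)$, and $\nu^m\ge\lambda^m/4$ for $0\le m\le k+1$. Substituting these into this bound and into (15), and using $4e<11$, gives the two stated guarantees. □
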